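# When Winners Come in Bundles: Almost-Polynomial Lower Bounds for On-line Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch, Azar, Fiat and Leighton showed that a decision-maker who irrevocably buys $k$ out of $n$ products can be polylogarithmically competitive, provided that every customer accepts any one product from a list. We show that this guarantee breaks down when the entries of the lists are small *bundles* of products that are needed together.

With bundles of two products, the competitive ratio is $2^{\Omega(\sqrt{\log n})}$, even if all the pairs on a customer's list share a product. For every fixed $\epsilon>0$, bundles of size $O(1/\epsilon)$ force a ratio of $2^{(\log n)^{1-\epsilon}}$. Bundles of size $(\log n)^{O(1/\epsilon)}$, on lists of quasi-polynomial length, force a ratio of $n^{1-\epsilon}$, which nearly matches an $O(n\log n)$ upper bound.

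The number of customers is polynomial in $n$ throughout. The lower bounds use no complexity assumption, and they hold for randomized algorithms with unlimited computing power facing an oblivious adversary.

## 1 Introduction

This paper is about the limits of a surprising positive result. Awerbuch, Azar, Fiat and Leighton [AAFL96] studied a decision-maker who must commit to a few of many options, and who is paid only for what the options earn after the commitment. Although nothing links the past to the future, randomization recovers an inverse polylogarithmic fraction of the best profit in hindsight.

Their most general setting, which they call on-line set cover, allows options to be *substitutes*. We ask whether the result can be extended to options that are also mildly *complementary*. We find that it cannot, and that complements of constant size already cost an almost polynomial factor.

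### 1.1 Video-on-Demand with a Network to Build

Carol runs a video service and can afford $k$ movie licenses. Each of $m$ customers arrives with a list of movies. He pays one dollar if Carol has licensed one of them, or does so on the spot. By [AAFL96], Carol can be $O(\log n\log m)$-competitive.

Now suppose that each customer also lives in a town, and that Carol can serve him only if she has wired that town. Wiring a town costs as much as a license, and there are $n$ towns and movies in all. We show that every strategy now loses a factor of $2^{\sqrt{\log n}/5}$ for large $n$. The loss remains $2^{\Omega(\sqrt{\log n})}$ if Carol may overspend by a polylogarithmic factor.

### 1.2 The General Bundle Problem

In the *$r$-bundle problem* there are $n$ products, of which Carol may buy $k$. She may buy at any time, and purchases are final. There are $m$ customers, who arrive one at a time. Each reveals a list of *bundles*, which are sets of at most $r$ products. Carol may then make purchases, and she *serves* the customer if she now owns some bundle on his list in full. Her profit is the number of customers served.

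The off-line profit is the largest number of customers served by a fixed set of $k$ products. An algorithm is $c$-competitive if, on every fixed input, its expected profit is at least $1/c$ times the off-line profit. Logarithms are to base 2.

The case $r=1$ is the on-line set cover problem of [AAFL96]. For any $r$, Carol can treat each of the $\binom nk$ portfolios as one option and use their algorithm to choose a single option. This gives the ratio

$$O(\min\{k\log n,\ n\}\cdot\log m). \tag{1}$$

We prove the following lower bounds for all large $n$ and a suitable $k=k(n)$.

| Bundle size | Lower bound on the ratio | Customers | List length |
|---|---|---|---|
| $2$ | $2^{\sqrt{\log n}/5}$ | $\le n$ | $\le n$ |
| fixed $r\ge3$ | $2^{\Omega((\log n)^{1-2/(2r-1)})}$ | $\le n$ | $\le n$ |
| $(\log n)^{1+3/\epsilon}$, fixed $\epsilon$ | $n^{1-\epsilon}$ | $\le n^4$ | quasi-polynomial |

In the last two rows, the off-line player serves *every* customer. In the first two, a polylogarithmic increase in Carol's budget lowers the bound by only a polylogarithmic factor. So the remedy of [AAFL96] for low profit, a logarithmic number of trades per holding, does not help here.

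The last row shows that the factor $n$ in (1) cannot be replaced by a smaller power of $n$. For fixed $r$ we have no matching upper bound, and Section 4.3 describes an obstacle to proving one.

### 1.3 Where the Difficulty Comes From

The adversary of [AAFL96] hides the identity of one winner and gives away one bit of it per round. This can last only $\log n$ rounds. A winning portfolio can hide about $k\log n$ bits, but each small bundle involves very few of them. If each customer gave away fresh bits, the secret would be out before the off-line player had earned much more than $k$.

We therefore need large batches of customers with two properties. A batch should reveal almost nothing about the winning portfolio, and yet a portfolio bought just before the batch should be almost useless for it.

Our winning portfolio contains the table of a random low-degree polynomial, and each batch reveals one of its values. The batch comes with short-lived products that certify this value against the table. Carol can buy the certificates in time. She cannot afford a new table for every batch, and an old table supports no good certificate.

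### 1.4 Other Previous Work

The closest work is [AAFL96], which also proves a lower bound of order $\log n\log m$ for $r=1$ over a wide range of parameters. We know of no published super-polylogarithmic lower bound for the bundle problem against computationally unbounded algorithms.

The name on-line set cover is now mostly used for the minimization problem of Alon et al. [AAABN09]; see [DN26, Lev26] for recent information-theoretic lower bounds. Bundles also appear in on-line allocation, for example in [FPT25]. There a sale uses up the products, whereas here it does not. Yoshida and Zhang [YZ26] use locally testable codes for lower bounds of another kind, on the sensitivity of approximation algorithms.

Our algebraic tools are borrowed from the theory of probabilistically checkable proofs:

- Decoding and testing polynomials along lines goes back to [BF90, RS96, ALMSS98].
- Attaching a separate proof to each message symbol, and balancing lengths by repetition, is how Ben-Sasson et al. [BGHSV06] build relaxed locally decodable codes.
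- The recursion in Section 3 is a variant of the low-degree-function readers of Dinur, Fischer, Kindler, Raz and Safra [DFKRS11]. It uses their change of variables, and the form $2^{(\log n)^{1-\epsilon}}$ comes from there.
- Choosing one value at random from a short list is a standard step in label cover reductions [LY94].

What is new is the use of these tools to hide information from an on-line player. The one deep result that we quote is the low-degree test of Harsha, Kumar, Saptharishi and Sudan [HKSS24], and only Section 3 needs it.

### 1.5 Outline

Section 2 treats pairs. Section 3 proves the almost-polynomial bound for bundles of constant size. Section 4 treats polylogarithmic bundles, a variant without lists, and the connection with locally decodable codes.

## 2 Bundles of Two Products

Each of our lower bounds gives a distribution on inputs whose off-line profit is always at least some number $D$. We show that every deterministic algorithm, even one that knows the distribution, has expected profit at most $D/c$. By averaging, no randomized algorithm is better than $c$-competitive.

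Customers will be grouped into *days*. We let Carol see all of a day's customers before she makes that day's purchases, which can only help her.

We start with the usual counting argument behind the Johnson bound.

**Lemma 2.1** *Let $a,e>0$. Consider subsets of a set $U$, each of size at least $a$, any two of which share at most $e$ elements. If $a^2\ge2e|U|$, then there are at most $2|U|/a$ of them.*

**Proof:** Otherwise take $j=\lfloor2|U|/a\rfloor+1$ of them. Since $(j-1)e\le a$, their union has at least $ja-\binom j2e\ge ja/2>|U|$ elements. □

Let $F$ be the field with $q$ elements, and let $h\ge2$ and $1\le e<q$ be integers. A *site* is a pair $(x,y)\in F^h\times F$, and it lies *over* $x$. For nonzero $v\in F^h$ and $b\in F$, a *$(v,b)$-curve* is a set of sites

$$\{(x+zv,\ g(z)) : z\in F\},$$

where $g$ has degree at most $e$ and its coefficient of $z^e$ is $b$. This coefficient does not depend on which point $x$ of the line is used as the base point.

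There are $q^{h-1}$ lines in direction $v$, and there are $q^e$ $(v,b)$-curves over each. Two distinct curves over the same line share at most $e$ sites, whether or not they have the same $b$.

Let $\mathcal P$ be the space of homogeneous polynomials of degree $e$ in $h$ variables. Its dimension is $\Delta=\binom{h+e-1}{e}$. For $f\in\mathcal P$, the coefficient of $z^e$ in $f(x+zv)$ is $f(v)$. Hence, for every $v\ne0$, the graph

$$\Gamma_f=\{(x,f(x)):x\in F^h\}$$

is a union of $(v,f(v))$-curves, one over each line in direction $v$.

The adversary draws $f$ uniformly from $\mathcal P$. It also draws independent uniform nonzero vectors $v_1,v_2,\dots$, and sets $b_j=f(v_j)$. The next lemma says that these pairs stay unpredictable for a long time.

**Lemma 2.2** *Let $j\le\Delta$, and condition on $(v_i,b_i)$ for all $i<j$. For every function $\phi$ with values in $[0,1]$,*

$$E[\phi(v_j,b_j)]\le E[\phi(v,b)]+e/q,$$

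*where $v\ne0$ and $b$ are uniform and independent.*

**Proof:** Under the conditioning, $f$ is uniform on a coset of the space of polynomials in $\mathcal P$ that vanish at $v_1,\dots,v_{j-1}$. Since $j-1<\Delta$, this space contains some $f_0\ne0$. Whenever $f_0(v_j)\ne0$, the value $f(v_j)$ is uniform. By the Schwartz–Zippel lemma, $f_0$ has at most $eq^{h-1}$ zeros, and the origin is one of them. So $f_0(v_j)=0$ with probability at most $e/q$. □

Next we show that a set of sites fixed in advance is unlikely to fit the curves.

**Lemma 2.3** *Let $S$ be a set of at most $\beta q^h$ sites, and call a curve rich if it contains at least $a>0$ sites of $S$. Fix $x\in F^h$. For uniform and independent $v\neq0$ and $b$, the probability that some $(v,b)$-curve over the line $x+Fv$ is rich is at most*

$$(\beta+1)\left(\frac{2eq}{a^2}+\frac2a\right).$$

**Proof:** Let $X$ be the number of sites of $S$ over the line. At most $q$ sites lie over $x$. Any other site lies over the line with probability $(q-1)/(q^h-1)\le q^{1-h}$. Thus $E[X]\le(\beta+1)q$.

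By Markov's inequality, $X>a^2/(2e)$ with probability at most $2e(\beta+1)q/a^2$. For any other $v$, Lemma 2.1 shows that at most $2X/a$ curves over the line are rich, counting all values of $b$ together. A random $b$ matches one of them with probability at most $2X/(aq)$. The mean of this quantity is at most $2(\beta+1)/a$. □

We can now describe the input. For an integer $s\ge2$, put $q=2^s$, $e=s$ and $h=s+1$. Then $\Delta=\binom{2s}s\ge q$. There are $q$ days.

- There is one product for each site. These are the towns.
- Each day $t$ has $q^{h-1+e}$ products of its own. These are the movies. They are identified with the $(v_t,b_t)$-curves by a rule that depends only on $(v_t,b_t)$.
- On day $t$, one customer arrives from each site $\omega$. He lists all pairs $\{\omega,C\}$ such that $C$ is a curve of day $t$ containing $\omega$.

Set $k=2q^h$. The off-line player buys the $q^h$ sites of $\Gamma_f$ and, for each day, the $q^{h-1}$ curves that make up $\Gamma_f$. This earns $D=q^{h+1}$.

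**Theorem 2.4** *Let $\lambda\ge1$. On this input, an on-line algorithm that buys at most $\lambda k$ products has expected profit at most $30\lambda^2(s/2^s)^{1/3}D$. Consequently, for all large $n$ and some $k$, the competitive ratio of the 2-bundle problem is at least $2^{\sqrt{\log n}/5}$, even with at most $n$ customers, each of whose pairs share a product.*

**Proof:** Put $\beta=2\lambda$, $\eta=(e/q)^{1/3}$ and $a=\eta q$. Let $S_t$ be the set of sites that Carol owns before day $t$. It is determined by the pairs $(v_i,b_i)$ with $i<t$. Richness on day $t$ refers to $S_t$.

Suppose that she serves the customer from $\omega$ on day $t$ with the pair $\{\omega,C\}$. There are three cases.

1. *She bought $\omega$ on day $t$.* This accounts for at most $\beta q^h$ customers in all.
2. *$\omega\in S_t$ and $C$ is not rich.* Each curve that she buys belongs to one day, and accounts for fewer than $\eta q$ such customers. The total is at most $\beta q^h\cdot\eta q$.
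3. *$\omega\in S_t$ and $C$ is rich.* We have $eq/a^2=\eta$ and $1/a\le\eta$. By Lemmas 2.2 and 2.3, given the earlier days, each site of $S_t$ lies on a rich curve of day $t$ with probability at most $4(\beta+1)\eta+e/q$. The expected total is at most $q\cdot\beta q^h\,(4(\beta+1)\eta+e/q)$.

Since $1/q\le e/q\le\eta$, the three cases sum to at most $\beta(4\beta+7)\eta D\le30\lambda^2\eta D$.

The input has $q^{s+2}+q^{2s+1}\le2^{2s^2+s+1}$ products and $q^{s+3}$ customers. Given $n$, take the largest $s$ with $2s^2+s+1\le\log n$, and add unused products. Then $s=(1-o(1))\sqrt{(\log n)/2}$. The second claim follows because $1/(3\sqrt2)>1/5$. □

**Remark 2.5** Repeating each customer many times within his day scales both profits equally. Our lower bounds therefore persist, at the price of a larger $m$, if the definition of competitiveness allows an additive term depending on $n$ and $k$.

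## 3 Bundles of Constant Size

The construction above has about $q^h$ sites, and $q^e$ curves over each line. To get a ratio closer to a power of $n$ we must make $h$ smaller. Keeping $\Delta\ge q$ then forces $e$ to be very large, and there are too many curves. The way out is to replace each curve by a smaller table of its own, and to repeat. Each repetition adds one product to the bundles.

We first isolate what the on-line argument needs, and then build it.

### 3.1 From Tests to Customers

A *test system* with $H$ days, $r$ layers and error $\theta$ consists of the following.

There is a finite set $B$ of *symbols*. There are $r$ disjoint layers of variables, and each variable has a finite range of values. On day $p$, a subset $V_{i,p}$ of layer $i$ is in use. A layer is either *permanent*, meaning that every $V_{i,p}$ is the whole layer, or *temporary*, meaning that $V_{i,1},\dots,V_{i,H}$ split the layer into equal parts.

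For each day $p$ and symbol $b$ there is a multiset $\mathcal T_{p,b}$ of $N$ tests. A test names one variable from each $V_{i,p}$, and accepts or rejects according to their values. We require three properties.

- **Uniformity.** The $i$th variable of a random test in $\mathcal T_{p,b}$ is uniform on $V_{i,p}$.
- **Completeness.** For all $b_1,\dots,b_H\in B$, some assignment passes all the tests in $\mathcal T_{1,b_1},\dots,\mathcal T_{H,b_H}$.
- **Soundness.** Fix $p$ and any assignment to the permanent variables. Draw $b$ uniformly, and then assign the temporary variables in the best way for $b$. The expected fraction of $\mathcal T_{p,b}$ that is passed is at most $\theta$.

**Lemma 3.1** *Consider a test system whose variables have at most $A$ values each, and let $M$ be a common multiple of its layer sizes. There is a distribution on $r$-bundle inputs with $k=rM$, at most $rMA$ products, at most $HNM^r$ customers, and lists of length at most $A^r$, such that:*

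*(a) some $k$ products serve every customer;*

*(b) an on-line algorithm that buys at most $\lambda k$ products serves an expected fraction of at most*

$$\frac{\lambda r}H+(\lambda r+1)\,\theta^{1/(r+1)}.$$

**Proof:** Replace the variables of each layer by equally many *slots* each, so that every layer has $M$ slots. A product is a slot together with a value for its variable.

Draw $b_1,\dots,b_H$ independently and uniformly. On day $p$ there is one customer for each test in $\mathcal T_{p,b_p}$ and each choice of slots for its $r$ variables. He lists all the ways of giving values to these slots that make the test accept. Completeness gives (a): buy one product for each slot.

All days have the same number of customers. For a customer drawn uniformly from the whole input, his slot in any given layer is uniform among the $M$ slots. If the layer is permanent, this slot is also independent of his day.

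Put $L=\theta^{-1/(r+1)}$, and divide the customers that Carol serves into three classes.

1. *Those who involve a slot for which she eventually owns more than $L$ products.* There are at most $\lambda k/L$ such slots. This class is therefore at most a $\lambda k/(LM)=\lambda r/L$ fraction of all customers.
2. *Those who involve a permanent slot for which she buys a product on the day of their arrival.* There are at most $\lambda k$ such pairs of a slot and a day. This class is at most a $\lambda k/(MH)=\lambda r/H$ fraction.
3. *The rest.*

To bound the third class on day $p$, form a random assignment as follows. Independently for each variable, choose one of its slots uniformly, and then choose uniformly among the values that Carol owns for that slot. Use her holdings *before* day $p$ for permanent variables, and her holdings *after* day $p$ for temporary ones. If she owns no value, use a fixed default.

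Take a customer of day $p$ in the third class, and suppose that his $r$ slots are the ones chosen. The chosen values then form the bundle that served him with probability at least $L^{-r}$. So the expected fraction of $\mathcal T_{p,b_p}$ that is passed is at least $L^{-r}$ times the fraction of the day's customers in the third class.

The permanent part of the assignment is independent of $b_p$. By soundness, the expected fraction in the third class is at most $L^r\theta=1/L$. Adding the three classes gives (b). □

### 3.2 Probing a Table

Let $F$ be a prime field with $q$ elements. Degree always means total degree. A *table* is a function $T:F^h\to F$, where $h\ge2$. A *line oracle* of degree $d$ assigns to each line $\ell\subseteq F^h$ a univariate polynomial $P_\ell$ of degree at most $d$ on $\ell$. In the next two statements, $\ell$ is a uniform line and $x$ is a uniform point on it.

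**Theorem 3.2 ([HKSS24, Theorem 1.5])** *There is an absolute constant $\tau\in(0,1]$ with the following property. Let $(d/q)^\tau<\delta_0<\delta\le1$. If a line oracle of degree $d$ satisfies $\Pr[P_\ell(x)=T(x)]\ge\delta$, then some $h$-variate polynomial of degree at most $d$ agrees with $T$ on at least a $\delta-\delta_0$ fraction of $F^h$.*

Put $\gamma=\tau/8$. From now on, $q$ exceeds a suitable absolute constant. We need the list form of the theorem. Such forms are standard [AS03], and we include the short derivation.

**Lemma 3.3** *Let $1\le d\le\sqrt q$ and $q^{-\gamma}\le\delta\le1$. For every table $T$ there is a list of at most $8/\delta$ polynomials $Q_i$ of degree at most $d$ such that every line oracle of degree $d$ satisfies*

$$\Pr[\,P_\ell(x)=T(x)\text{ and }T(x)\ne Q_i(x)\text{ for all }i\,]\le\delta.$$

**Proof:** List all polynomials of degree at most $d$ that agree with $T$ on at least a $\delta/4$ fraction of the points. Two of them agree with each other on at most a $d/q$ fraction, and $(\delta/4)^2\ge2d/q$. By Lemma 2.1, there are at most $8/\delta$ of them.

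Call $x$ *explained* if $T(x)=Q_i(x)$ for some $i$. Let $T'(x)$ be $x_1^{d+1}$ at explained points and $T(x)$ elsewhere. If an oracle violates the claim, then $\Pr[P_\ell(x)=T'(x)]>\delta$. Since $\delta/2>q^{-\tau/2}\ge(d/q)^\tau$, Theorem 3.2 gives a polynomial $Q$ of degree at most $d$ that agrees with $T'$ on at least a $\delta/2$ fraction of the points.

Now $Q$ agrees with $x_1^{d+1}$ on at most a $(d+1)/q\le\delta/4$ fraction. So $Q$ agrees with $T$ on at least $\delta q^h/4$ unexplained points. But then $Q$ is on the list, and these points are explained. This is a contradiction. □

Let $\Omega=(F\setminus\{0\})\times F$. For $Y:\Omega\to F$, let $\mathrm{agr}_d(Y)$ be the largest fraction of $\Omega$ on which $Y$ agrees with a bivariate polynomial of degree at most $d$. Constant polynomials show that $\mathrm{agr}_d(Y)\ge1/q$.

A *reader* has variables arranged in layers. On input $z\in\Omega$, it draws a uniform seed from a finite set. The input and the seed select one variable from each layer, and the reader outputs an element of $F$ computed from the input, the seed and the values of these variables. When $z$ is uniform, each selected variable must be uniform in its layer.

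- The reader has *capacity* $E$ if, for every bivariate polynomial $g$ of degree less than $E$, some assignment makes it output $g(z)$ for all inputs $z$ and all seeds.
- The reader is *$(d,C,\alpha)$-sound* if, for every assignment and every $Y:\Omega\to F$, it outputs $Y(z)$ on a uniform $z$ with probability at most $C\cdot\mathrm{agr}_d(Y)^\alpha$.

A reader $\mathcal R$ lets us *probe* a table $T$ at a point $w\in F^h$. The probe has a separate copy of $\mathcal R$ for every $u,v\in F^h$ with $v\ne0$. It works as follows.

1. Choose $(u,v)$ uniformly, and choose $(\sigma,\rho)\in\Omega$ uniformly.
2. Run copy $(u,v)$ on input $(\sigma,\rho)$, obtaining an output $o$.
3. Output $T(x)-\sigma o$, where $x=w+\sigma(u+\rho v)$.

Since $\sigma\ne0$, the point $x$ is uniform in $F^h$. Each other variable read is uniform in the union of the corresponding layers of the copies.

**Lemma 3.4** *If $T$ is a polynomial of degree at most $e$ and $\mathcal R$ has capacity at least $2e$, then the copies can be assigned so that the probe always outputs $T(w)$.*

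**Proof:** For each $(u,v)$ we can write $T(w+\sigma(u+\rho v))=T(w)+\sigma g(\sigma,\rho)$, where $g$ has degree less than $2e$. Assign copy $(u,v)$ so that it outputs $g$. □

The next lemma is the key step. It says that, whatever the table is, a probe can seldom hit a target that low-degree polynomials seldom hit.

**Lemma 3.5** *Let $\mathcal R$ be $(d,C,\alpha)$-sound, where $1\le d\le\sqrt q$ and $0<\alpha\le1$. Fix any table $T$. Let the point $w$, a target $y\in F$, and the assignment to the copies all be functions of a random variable $\xi$ that is independent of the probe's choices. Suppose that $1/q\le\kappa\le1$, and that $\Pr[Q(w)=y]\le\kappa$ for every polynomial $Q$ of degree at most $d$. Then the probe outputs $y$ with probability at most $41C\kappa^{\gamma\alpha}$.*

**Proof:** Fix $\xi$, $u$ and $v$. The probe outputs $y$ exactly when copy $(u,v)$ outputs

$$Y(\sigma,\rho)=\frac{T(w+\sigma(u+\rho v))-y}{\sigma}.$$

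Let $P=P_{\xi,u,v}$ be a polynomial of degree at most $d$ that attains $\mathrm{agr}_d(Y)$. By soundness and Jensen's inequality, the probe outputs $y$ with probability at most $C\mu^\alpha$, where

$$\mu=E[\mathrm{agr}_d(Y)]=\Pr[\,T(x)=y+\sigma P(\sigma,\rho)\,].$$

Put $\delta=\kappa^\gamma$, and take the list $\{Q_i\}$ of Lemma 3.3. It depends on $T$ but not on $\xi$. We split the event defining $\mu$ according to whether $x$ is explained.

First fix $\xi,u,v,\sigma$ and let $\rho$ vary. Then $x$ is uniform on the line $\ell=w+\sigma u+Fv$, and $y+\sigma P(\sigma,\rho)$ is a polynomial of degree at most $d$ on $\ell$. Over the choice of $\xi,u,v,\sigma$, the line $\ell$ is uniform. We thus have a randomized line oracle. Choosing the best polynomial for each line, Lemma 3.3 shows that unexplained points contribute at most $\delta$ to $\mu$.

At an explained point, the event implies that for some $i$,

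$$Q_i(w+\sigma(u+\rho v))-y-\sigma P(\sigma,\rho)=0.$$

For fixed $\xi,u,v$, the left side is a polynomial in $(\sigma,\rho)$ of degree at most $2d$, with constant term $Q_i(w)-y$. The constant term is zero with probability at most $\kappa$. When it is not zero, the polynomial vanishes on at most a $2d/(q-1)\le4\sqrt\kappa$ fraction of $\Omega$. Since $\gamma\le1/4$,

$$\mu\le\delta+\frac8\delta(\kappa+4\sqrt\kappa)\le\kappa^\gamma+40\kappa^{1/2-\gamma}\le41\kappa^\gamma.\qquad\Box$$

### 3.3 Probing Repeatedly

A probe turns a reader into one with much larger capacity.

**Lemma 3.6** *Let $a\ge2$ be an integer and let $h\ge2$ be even. Let $\mathcal R$ have capacity at least $2ha$ and be $(d,C,\alpha)$-sound, where $1\le d\le\sqrt q$ and $0<\alpha\le1$. Then there is a reader with one more layer that has capacity $a^{h/2}$ and is $(da^{h/2},41C,\gamma\alpha)$-sound. It consists of a table on $F^h$ and at most $q^{2h+2}$ copies of $\mathcal R$, and it has at most $q^{2h+2}$ times as many seeds as $\mathcal R$.*

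**Proof:** For $z=(z_1,z_2)$, let $w(z)\in F^h$ have the coordinates $z_1^{a^i}$ and $z_2^{a^i}$ for $0\le i<h/2$. The new layer consists of the entries of a table $T$. On input $z$, the new reader probes $T$ at $w(z)$, using a separate family of copies for each $z$. For uniform $z$, each variable read is uniform in its layer.

Let $g$ have degree less than $a^{h/2}$. Writing its exponents in base $a$ gives $g(z)=G(w(z))$, where $G$ has degree at most $ha$. Take $T=G$ and apply Lemma 3.4. This proves the claim about capacity.

For soundness, apply Lemma 3.5 with $\xi=z$ and $y=Y(z)$. If $Q$ has degree at most $d$, then $Q(w(z))$ has degree at most $da^{h/2}$. So we may take $\kappa=\mathrm{agr}_{da^{h/2}}(Y)$. □

**Lemma 3.7** *Fix $r\ge3$. For every large even integer $\nu$, there is a test system with $r$ layers, $H=2^{\nu^{2r-3}}$ days, and error at most $41^{r-1}H^{-\gamma^{r-1}}$. Its layer sizes, and the numbers $A$ and $N$, are all $2^{O(\nu^{2r-1})}$, where the constant depends on $r$.*

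**Proof:** Let $q$ be a prime between $H$ and $2H$. Put

$$E_1=8\nu,\qquad E_j=2^{\nu^{2j-3}}\ \ (j\ge2),\qquad d_j=E_1E_2\cdots E_j.$$

Since $H=E_{r-1}^{\nu^2}$, we have $d_{r-1}\le\sqrt q$ for large $\nu$. For $j\le r-1$, we build a $j$-layer reader $\mathcal R_j$ that has capacity $E_j$ and is $(d_j,41^{j-1},\gamma^{j-1})$-sound.

- $\mathcal R_1$ has a single variable. Its value is a bivariate polynomial $g$ of degree less than $E_1$, and the output is $g(z)$. This variable has at most $q^{64\nu^2}$ values.
- $\mathcal R_2$ comes from Lemma 3.6 with $a=2$ and $h=2\nu$. Here $2ha=E_1$ and $a^{h/2}=E_2$.
- For $j\ge2$, $\mathcal R_{j+1}$ comes from Lemma 3.6 with $a=\sqrt{E_j}$ and $h=4\nu^2$. Here $2ha\le E_j$ for large $\nu$, and $a^{h/2}=E_{j+1}$.

Now let $B=F$, $h=4\nu^2$ and $a=\sqrt{E_{r-1}}$. The one permanent layer is a table $T$ on $F^h$. Since $a^h\ge H$, we can choose distinct points $w_1,\dots,w_H$ in the grid $\{0,\dots,a-1\}^h$. Day $p$ has a probe of $T$ at $w_p$, with its own copies of $\mathcal R_{r-1}$. These copies form the $r-1$ temporary layers. The multiset $\mathcal T_{p,b}$ has one test for each outcome of the probe's random choices, and the test accepts if the output is $b$. Uniformity was noted when the probe was defined.

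For completeness, interpolate on the grid to get a polynomial $T$ of degree at most $ha$ with $T(w_p)=b_p$ for all $p$. Since $2ha\le E_{r-1}$, Lemma 3.4 applies on each day.

For soundness, apply Lemma 3.5 with $\xi=y=b$ and $w=w_p$. Any fixed $Q$ has $Q(w_p)=b$ with probability $1/q$. So the error is at most $41^{r-1}q^{-\gamma^{r-1}}$.

Finally, every table has dimension at most $4\nu^2$. All the sizes are therefore $q^{O(r\nu^2)}=2^{O(\nu^{2r-1})}$. □

**Theorem 3.8** *For every fixed $r\ge3$ there is a $c_r>0$ such that the following holds for all large $n$. For some $k$, there is a distribution on $r$-bundle inputs with $n$ products, at most $n$ customers, and lists of length at most $n$, in which some $k$ products always serve every customer. For every $\lambda\ge1$, an on-line algorithm that buys at most $\lambda k$ products serves an expected fraction of at most*

$$\lambda\cdot2^{-c_r(\log n)^{1-2/(2r-1)}}.$$

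**Proof:** Apply Lemma 3.1 to the system of Lemma 3.7, with $M$ equal to the product of the layer sizes. The numbers of products and customers, and the lengths of the lists, are at most $2^{K\nu^{2r-1}}$ for a constant $K=K(r)$. The expected fraction served is at most $\lambda\,2^{-\Omega(\nu^{2r-3})}$. Take the largest even $\nu$ with $K\nu^{2r-1}\le\log n$, and add unused products. □

In particular, for $0<\epsilon<1$, bundles of size $\lceil1/\epsilon\rceil+1$ force a ratio of at least $2^{(\log n)^{1-\epsilon}}$ for large $n$.

## 4 Extensions

### 4.1 Bundles of Polylogarithmic Size

If a bundle can contain whole curves, no short-lived products are needed. The secret can then be almost as long as the entire catalogue of products.

**Theorem 4.1** *Fix $0<\epsilon<1$. For all large $n$ and some $k$, the competitive ratio with bundles of size at most $(\log n)^{1+3/\epsilon}$ is at least $n^{1-\epsilon}$. The inputs have at most $n^4$ customers and lists of quasi-polynomial length, and some $k$ products serve every customer.*

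**Proof:** We use the notation of Section 2. Put $c=3/\epsilon$. Let $h$ be large, let $q$ be the power of 2 in $[h^c,2h^c)$, and let $e=q/32$. The products are the $n=q^{h+1}$ sites, and $k=q^h$. Put $R=\lceil\log n\rceil$.

There are $H=\lfloor\Delta/R\rfloor$ days. Each day uses the next $R$ pairs drawn by the adversary, which we renumber $(v_1,b_1),\dots,(v_R,b_R)$.

A *candidate* for the day is a tuple of $R$ lines, the $i$th in direction $v_i$. Its list consists of all unions $C_1\cup\dots\cup C_R$, where $C_i$ is a $(v_i,b_i)$-curve over the $i$th line. There are at most $q^{eR}$ such bundles, each of size at most $qR\le(\log n)^{c+1}$. The graph $\Gamma_f$ serves every candidate.

For a set $S$ of sites, let $\pi_i(S)$ be the fraction of lines in direction $v_i$ over which $S$ contains a whole $(v_i,b_i)$-curve. Then $S$ serves a $\prod_i\pi_i(S)$ fraction of the candidates.

The day's customers are a multiset of $n^3$ candidates, of which every $S$ serves at most a $\prod_i\pi_i(S)+1/n$ fraction. Such a multiset exists: by Hoeffding's inequality, a random one fails with probability at most $2^n\exp(-2n)<1$. We choose it by a rule that depends only on the day's pairs.

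Let $S$ be Carol's holdings before the day. Apply Lemma 2.3 with $a=q$ and $\beta=1$, average over $x$, and then apply Lemma 2.2. Given all earlier pairs,

$$E[\pi_i(S)]\le\frac{4e+4}q+\frac eq\le\frac14.$$

Conditioning successively gives

$$E\Big[\prod_i\big(\pi_i(S)+\tfrac14\big)\Big]\le2^{-R}\le\frac1n.$$

Call a day *busy* if Carol buys more than $q^{h-1}/4$ sites on it. At most $4q$ days are busy. On any other day, her purchases raise each $\pi_i$ by at most $1/4$, because a site lies over only one line in each direction. Hence she serves an expected fraction of at most $4q/H+2/n$.

For large $h$,

$$\Delta=\binom{h-1+e}{h-1}\ge\Big(\frac q{32h}\Big)^{h-1}\ge q^{(1-2/c)(h-1)}=n^{1-2\epsilon/3-o(1)}.$$

Both $q$ and $R$ are $n^{o(1)}$, so the ratio is at least $n^{1-2\epsilon/3-o(1)}$. There are $Hn^3\le n^4$ customers, since $\Delta\le(e+1)^h\le n$.

Consecutive values of $h$ give values of $\log n$ whose quotient tends to 1. Adding unused products therefore proves the theorem for all large $n$. □

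### 4.2 The Case of Many Decision-Makers

Our customers have used long lists, and we make no claim about customers who name a single bundle under a shared budget. Lists can be removed, however, in the following variant.

The products are divided in advance among $k$ cooperating people, each of whom may commit to one of his own products. For example, each person may have to place one task on one workstation. Every customer names a *single* bundle of at most $r$ products.

For $r=1$ this is a sum of $k$ separate instances of the one-choice problem of [AAFL96], so the ratio is $O(\log n\log m)$.

**Corollary 4.2** *In this variant, with at most $n^2$ customers and a suitable division of the products, the competitive ratio is $2^{\Omega(\sqrt{\log n})}$ for $r=2$, and $2^{\Omega((\log n)^{1-2/(2r-1)})}$ for every fixed $r\ge3$.*

**Proof:** In Theorem 3.8, give each slot to one person. In Theorem 2.4, give the sites over each point to one person. Also divide each day's products among $q^{h-1}$ further people, and let each of these groups represent the curves over one line. Unused products may be given to anyone. In both cases there are $k$ people, and the off-line solution takes one product from each.

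Now replace each customer by one new customer for each bundle on his list. Any two bundles on a list contain different products of the same person, so at most one of these new customers can be served. If one is served, then the same holdings serve the original customer. Thus the off-line solution keeps its profit, and the bound on the on-line profit still holds. □

### 4.3 What an Upper Bound Would Imply

For fixed $r$, Theorem 3.8 leaves open whether the ratio is a true power of $n$. Showing that it is not would have a consequence in coding theory.

Consider a binary code with $H$ message bits and length $\ell$. Suppose that it has a decoder which, for any requested message bit, tosses $O(\log\ell)$ coins, reads $r$ positions nonadaptively, and always answers correctly on codewords. Suppose also that each position read is uniformly distributed. Such a code is a perfectly smooth locally decodable code [KT00].

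Encode $\lceil\log H\rceil$ messages side by side, and let $B=\{0,1\}^{\lceil\log H\rceil}$. Take $r$ permanent layers, each holding the $\ell$ resulting symbols. Let a test in $\mathcal T_{p,b}$ run the decoder for position $p$ on all the messages at once, reading its $i$th query from layer $i$, and accept if the result is $b$. For a fixed assignment and fixed coins, exactly one $b$ is accepted. This is therefore a test system with error at most $1/H$.

Lemma 3.1 now gives a ratio of $\Omega(H^{1/(r+1)})$, with $n$ and $m$ polynomial in $\ell$. So an $(nm)^{o(1)}$-competitive algorithm for the $r$-bundle problem would prove that all such codes have superpolynomial length. To our knowledge, this is open for every $r\ge3$.
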